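\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{srule}{Rule}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\d{\delta}
\def\EE{{\mathbb E}}
\def\RR{{\mathbb R}}
\def\F{\mathcal F}
\def\R{\mathcal R}
\def\l{\langle}
\def\r{\rangle}
\def\la{\lambda}
\def\ep{\varepsilon}

\begin{document}

\title[Stochastic heavy-ball method: step sizes and stopping]{Sharp step sizes and a posteriori stopping for a stochastic heavy-ball method for linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the stochastic heavy-ball method of Jin and Liu for $p$ linear ill-posed equations $A_ix=y_i$ in Hilbert spaces. Their analysis assumes $\kappa:=\max_i\eta_i\|A_i\|^2<1$ for the step sizes $\eta_i$, uses an {\it a priori} stopping index, and gives a rate under the benchmark source condition. Let $\kappa_p=(1-1/p)\kappa$. We prove that the method regularizes in mean square if $\kappa_p<3$. If also $\kappa_p\ne1$, it is order optimal under H\"older source conditions of order $0<\nu\le\min\{1/2,(3-\kappa_p)/4\}$. For every $p\ge2$, both ranges are best possible in the worst case over all systems, for deterministic stopping indices. The same rates are attained by an {\it a posteriori} rule that needs the noise level, but neither $\nu$ nor any additional operator evaluation. For the Banach space version with a strongly convex penalty, under the step size condition of Jin and Liu and {\it a priori} stopping, we prove convergence without a source condition, which they left open.
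\end{abstract}

\maketitle

\section{\bf Introduction}

Let $X,Y_1,\dots,Y_p$ be real Hilbert spaces and let $A_i:X\to Y_i$ be bounded linear operators. We are concerned with the stable solution of a consistent system
\begin{equation}\label{sys}
A_ix=y_i,\qquad i=1,\dots,p,
\end{equation}
such as one obtains in tomography or by sampling an integral equation of the first kind. We write $Ax=(A_1x,\dots,A_px)$. The sought solution $x^\dag$ is the one nearest to an initial guess $x_0$, and only perturbations $y_i^\d$ of the data are known.

For large $p$ it pays to use one equation per step, as stochastic gradient descent (SGD) does \cite{JL2019,JLZ2023}. Jin and Liu \cite{JinLiu} combined this with Polyak's momentum \cite{P1964} and proposed the iteration
\begin{equation}\label{SHB}
x_{n+1}^\d=x_n^\d-\frac{\eta_{i_n}}{n+2}A_{i_n}^*(A_{i_n}x_n^\d-y_{i_n}^\d)+\frac{n}{n+2}(x_n^\d-x_{n-1}^\d),
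\end{equation}
where $x_{-1}^\d=x_0^\d=x_0$, the step sizes $\eta_i>0$ are fixed, and the indices $i_n$ are independent and uniform on $\{1,\dots,p\}$. We measure the noise and the step sizes by
\begin{equation}\label{noise}
\sum_{i=1}^p\eta_i\|y_i^\d-y_i\|^2\le\d^2,\qquad
\kappa:=\max_i\eta_i\|A_i\|^2,\qquad \kappa_p:=\Big(1-\frac1p\Big)\kappa .
\end{equation}
This noise level is equivalent to the unweighted one. Under a H\"older source condition
\begin{equation}\label{SC}
x^\dag-x_0=(A^*A)^\nu w,\qquad w\in X,
\end{equation}
the optimal order of the squared error is $\d^{4\nu/(2\nu+1)}$; see \cite[Section 3.2]{EHN1996}.

The main theorem of \cite{JinLiu} assumes $\kappa<1$ and the benchmark case $\nu=1/2$. It states that
\begin{equation}\label{JLbound}
\EE\|x_n^\d-x^\dag\|^2\le C\Big(\frac p{n+1}+\frac np\d^2\Big),
\end{equation}
which gives the rate $O(\d)$ for $n\sim p/\d$. Convergence without a source condition is also proved there, again for $\kappa<1$ and an {\it a priori} index. Among the questions left open are the design of an efficient {\it a posteriori} stopping rule, and the convergence of a Banach space version of \eqref{SHB} in the absence of a source condition.

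{\it A posteriori} rules have been analyzed for several related methods. Jahn and B.~Jin \cite{JJ2020} proved convergence in probability for SGD with the discrepancy principle. Jahn, Pillaud-Vivien and Schertzer \cite{JPS2026} obtained optimal mean square rates for it in finite dimensions, under spectral decay and incoherence conditions, with a test that needs the full residual. Gu and Jin \cite{GJ2026} introduced a heavy-ball method with adaptive coefficients and a cheap stopping rule, and proved convergence without rates. Jin \cite{Jin2026} derived order optimal rates for a loping stochastic mirror descent method. That method has no momentum, and the proof rests on the pathwise monotonicity of the error, which \eqref{SHB} lacks. We know of no rate for a stochastic heavy-ball method under an {\it a posteriori} rule.

We leave the iteration \eqref{SHB} unchanged and prove the following, with $\nu_*:=\min\{1/2,(3-\kappa_p)/4\}$.

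\begin{enumerate}[leftmargin=0.8cm]
\item[(a)] If $\kappa_p<3$, the method with an {\it a priori} index converges in mean square. If also $\kappa_p\ne1$, it is order optimal for $0<\nu\le\nu_*$. For $\kappa_p=1$ it is order optimal for $0<\nu<1/2$ (Theorem \ref{thm:apriori}).

\item[(b)] The same conclusions hold when the iteration is stopped by a test on the sum of the residuals that it has already sampled (Theorem \ref{thm:post}). The rule uses $\d$, but not $\nu$ or $w$. For $\kappa_p=1$ an upper bound less than $1/2$ for $\nu$ has to be prescribed. The usual discrepancy principle is not order optimal for \eqref{SHB} at $\nu=1/2$, even if $p=1$ (Remark \ref{rem:DP}).

\item[(c)] For every $p\ge2$ and $\kappa>0$ there is a system for which no deterministic stopping index yields convergence if $\kappa_p\ge3$, or the optimal order if $\kappa_p<3$ and $\nu>\nu_*$ (Theorem \ref{thm:lower}).

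\item[(d)] Under the step size condition of \cite{JinLiu} and an {\it a priori} rule, the Banach space version converges without a source condition, and we obtain rates under variational source conditions (Theorem \ref{thm:Banach}).
\end{enumerate}

Several of our tools are borrowed. The moving-average form of \eqref{SHB} goes back to \cite{SGD2021}, and the use of a primal and a dual energy is from \cite{JinLiu}. Energies with mixed terms are standard for inertial dynamics with vanishing damping \cite{ADR2019,SBC2016}. Comparison with an arbitrary dual element, followed by Fenchel duality, is taken from \cite{Jin2022,Jin2026}. A supermartingale argument beyond a deterministic horizon also appears in \cite{JPS2026}. The new ingredients are an operator-weighted energy that detects the exact step size range, and the stopping rule with its analysis.

Section \ref{sect2} proves (a)--(c), Section \ref{sect3} proves (d), and Section \ref{sect4} lists what remains open. The paper contains no numerical experiments.

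\section{\bf Convergence analysis}\label{sect2}

Let $Y=Y_1\times\dots\times Y_p$ and let $P_i$ be the orthogonal projection of $Y$ onto its $i$th factor. Put
\[
B_i=\sqrt{\eta_i}A_i,\quad Bx=(B_ix)_i,\quad b=(\sqrt{\eta_i}y_i)_i,\quad b^\d=(\sqrt{\eta_i}y_i^\d)_i,\quad \ep=b^\d-b .
\]
Then $\|\ep\|\le\d$, $\|B_i\|^2\le\kappa$ and $\|B\|^2\le p\kappa$. We add one line of bookkeeping to the method.

\begin{algorithm}\label{alg1}
Set $x_{-1}^\d=x_0^\d=x_0$ and $u_0=0\in Y$. For $n\ge0$:
\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(i)}] draw $i_n$ uniformly from $\{1,\dots,p\}$, independently of the past;
\item[\emph{(ii)}] compute $x_{n+1}^\d$ from \eqref{SHB};
\item[\emph{(iii)}] set $u_{n+1}=u_n-P_{i_n}(Bx_n^\d-b^\d)$.
\end{enumerate}
\end{algorithm}

Step (iii) changes one block of $u_n$, by the residual already computed in step (ii).

Let $\F_n$ be generated by $i_0,\dots,i_{n-1}$ and let $\EE_n=\EE[\,\cdot\,|\F_n]$. Every $\F_n$-measurable variable takes finitely many values. We write
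\[
t_n=\frac np,\quad r_n=Bx_n^\d-b^\d,\quad h_n=P_{i_n}r_n,\quad \rho_n=\frac{\|r_n\|^2}p,\quad Q_n=\sum_{k<n}\EE\rho_k ,
\]
so that $\EE_nh_n=r_n/p$ and $\EE_n\|h_n\|^2=\rho_n$. Let also
\[
e_n=x_n^\d-x^\dag,\qquad f_n=(n+1)e_n-ne_{n-1},\qquad \la_n=\frac1{n+1}\sum_{k=0}^nu_k,\qquad \la_{-1}=0 .
\]
Multiplying \eqref{SHB} by $n+2$ gives
\begin{equation}\label{IMA}
f_{n+1}=f_n-B^*h_n,\qquad e_n=\frac1{n+1}\sum_{k=0}^nf_k,\qquad x_n^\d=x_0+B^*\la_n .
\end{equation}
Moreover,
\begin{equation}\label{Bf}
Be_n=r_n+\ep,\qquad Bf_n=(n+1)r_n-nr_{n-1}+\ep .
\end{equation}

We call $s\in[0,1)$ {\it admissible} if $\kappa_p\le1+2s$, with strict inequality in case $s=0$. An admissible $s$ exists exactly when $\kappa_p<3$. If in addition $\kappa_p\ne1$, the smallest one is $s=\max\{0,(\kappa_p-1)/2\}$, and then $(1-s)/2=\nu_*$. If $\kappa_p=1$, every $s\in(0,1)$ is admissible.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $s$, $\kappa$ and, if $s=0$, on a positive lower bound for $1-\kappa_p$. For $\kappa<1$ and $s=0$ they thus depend on $\kappa$ alone.

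\subsection{\bf Stability estimate}

The first lemma allows the energy of the iteration to grow like $n^s$. We shall see that growth slower than $n$ does no harm.

\begin{lemma}\label{lem1}
Let $s$ be admissible and put $\Gamma_n=n^s\|e_0\|^2+t_n\d^2$. Then
\begin{equation}\label{Qbound}
Q_n+\max_{k\le n}\EE\|f_k\|^2\le C\Gamma_n,\qquad n\ge1 .
\end{equation}
Moreover, there are an integer $n_1\le C$ and $\F_n$-measurable variables $V_n\ge0$ such that, for $n\ge n_1$,
\begin{equation}\label{Vdrift}
\EE V_n\le C\Gamma_n,\qquad \EE_nV_{n+1}+c\rho_n\le\Big(1+\frac1n\Big)V_n+\frac{C\d^2}p .
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1: weighted norms.} Let $H=B^*B/p$ and $G=BB^*/p$. Define
\[
\l x,x'\r_*=\l(1+2s+H)^{-1}x,x'\r \ \text{ on }X,\qquad
\l v,v'\r_*=\l(1+2s+G)^{-1}v,v'\r \ \text{ on }Y .
\]
On both spaces $(3+\kappa)^{-1}\|\cdot\|^2\le\|\cdot\|_*^2\le\|\cdot\|^2$. Since $BH=GB$, the operator $B^*$ is still the adjoint of $B$, and $\|Bx\|_*^2\le p\kappa\|x\|_*^2$. From $H\ge B_i^*B_i/p$ we get
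\[
B_i(1+2s+H)^{-1}B_i^*\le B_iB_i^*\Big(1+2s+\frac{B_iB_i^*}p\Big)^{-1}\le\frac{\kappa}{1+2s+\kappa/p}.
\]
Hence
\begin{equation}\label{c0}
\EE_n\|B^*h_n\|_*^2\le(1-c_0)\rho_n,\qquad c_0:=\frac{1+2s-\kappa_p}{1+2s+\kappa/p}\ge0 .
\end{equation}

{\it Step 2: the energy.} The form
\[
q(f,e)=\|f\|_*^2+s\l f,e\r_*+\frac{s(s+1)}2\|e\|_*^2
\]
satisfies $q(f,e)\ge\frac34\|f\|_*^2$ and $q(f,e)\ge\frac s2\|e\|_*^2$, as one sees by completing the square. For $n\ge\max\{1,2\kappa\}$ define
\[
V_n=q(f_n,e_{n-1})+\frac1p\l Bf_n,r_{n-1}\r_*+\frac np\|r_{n-1}\|_*^2+\frac{\d^2}p .
\]
The second term is at most $\frac14\|f_n\|_*^2+\frac\kappa p\|r_{n-1}\|_*^2$ in modulus. Therefore
\begin{equation}\label{Vlow}
V_n\ge c\Big(q(f_n,e_{n-1})+\|f_n\|^2+n\rho_{n-1}+\frac{\d^2}p\Big).
\end{equation}
By \eqref{Bf} we have $(n+1)(r_n-r_{n-1})=Bf_n-\ep-r_{n-1}$, so that
\begin{equation}\label{rV}
\|r_n-r_{n-1}\|\le\frac{C\sqrt{pV_n}}n,\qquad \|r_n\|+\|r_{n-1}\|\le C\sqrt{\frac{pV_n}n}.
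\end{equation}

{\it Step 3: the drift.} By \eqref{IMA} and $\EE_nh_n=r_n/p$,
\begin{align*}
\EE_nq(f_{n+1},e_n)&=q(f_n,e_n)-\frac1p\l B(2f_n+se_n),r_n\r_*+\EE_n\|B^*h_n\|_*^2,\\
\EE_n\l Bf_{n+1},r_n\r_*&=\l Bf_n-Gr_n,r_n\r_* .
\end{align*}
We insert \eqref{Bf} and \eqref{c0} and use $\l(1+2s+G)r_n,r_n\r_*=p\rho_n$. This gives
\begin{equation}\label{d1}
\EE_nV_{n+1}+c_0\rho_n\le q(f_n,e_n)+\frac1p\l nr_{n-1}+(1+s)(r_n-\ep),r_n\r_*+\frac{\d^2}p .
\end{equation}
Also by \eqref{Bf},
\begin{equation}\label{d2}
V_n=q(f_n,e_{n-1})+\frac1p\l(n+1)r_n+\ep,r_{n-1}\r_*+\frac{\d^2}p .
\end{equation}
Write $f=f_n$ and $e=e_{n-1}$, so that $e_n=e+(f-e)/(n+1)$. Expanding,
\begin{align*}
q(f,e_n)-\Big(1+\frac s{n+1}\Big)q(f,e)
&=-\frac{s(s+1)(s+2)}{2(n+1)}\|e\|_*^2+\frac{s(s+1)}{2(n+1)^2}\|f-e\|_*^2\\
&\le\frac C{n^2}\,q(f,e).
\end{align*}
Subtracting $1+\frac s{n+1}$ times \eqref{d2} from \eqref{d1}, we find
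\begin{align*}
&\EE_nV_{n+1}+c_0\rho_n-\Big(1+\frac s{n+1}\Big)V_n\\
&\qquad\le\frac C{n^2}V_n+\frac{1+s}p\l r_n-r_{n-1},r_n\r_*+\frac{2\d}p\big(\|r_n\|+\|r_{n-1}\|\big).
\end{align*}
With \eqref{rV} this becomes
\begin{equation}\label{key}
\EE_nV_{n+1}+c_0\rho_n\le\Big(1+\frac sn+\frac C{n^{3/2}}\Big)V_n+C\d\sqrt{\frac{V_n}{pn}} .
\end{equation}
Choose $n_1\ge\max\{1,2\kappa\}$ so that $Cn^{-3/2}\le(1-s)/(4n)$ for $n\ge n_1$. The last term of \eqref{key} is at most $(1-s)V_n/(4n)+C\d^2/p$, and $\rho_n\le CV_n/n$ by \eqref{rV}. The second inequality of \eqref{Vdrift} follows.

{\it Step 4: summation.} We have $\rho_k\le2\kappa\|e_k\|^2+2\d^2/p$ and $\EE\|f_{k+1}\|^2\le2\EE\|f_k\|^2+2\kappa\EE\rho_k$, and $e_k$ is an average of $f_0,\dots,f_k$. By induction, $\EE\|f_k\|^2+\EE\rho_k\le C\Gamma_1$ for $k\le n_1$. Hence $\EE V_{n_1}\le C\Gamma_1$.

For $a_n=(\EE V_n)^{1/2}$, inequality \eqref{key} gives
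\[
a_{n+1}\le\Big(1+\frac sn+\frac C{n^{3/2}}\Big)^{1/2}a_n+\frac{C\d}{\sqrt{pn}} .
\]
As $s<1$, it follows that
\[
a_n\le Cn^{s/2}\Gamma_1^{1/2}+\frac{C\d}{\sqrt p}\sum_{k=1}^n\Big(\frac nk\Big)^{s/2}k^{-1/2}\le C\Gamma_n^{1/2}.
\]
This proves \eqref{Vdrift} and, by \eqref{Vlow}, the bound on $\EE\|f_k\|^2$.

It remains to bound $Q_n$. If $s>0$, we sum $\EE\rho_k\le C\EE V_k/k\le C(k^{s-1}\|e_0\|^2+\d^2/p)$ over $n_1\le k<n$. If $s=0$, then $c_0\ge c$, and summing \eqref{key} gives
\[
c_0\sum_{k=n_1}^{n-1}\EE\rho_k\le C\Gamma_n+C\d\sqrt{t_n\Gamma_n}\le C\Gamma_n .\qedhere
\]
\end{proof}

\subsection{\bf Convergence and rate of convergence}

For $v\in Y$ and $t>0$ let
\begin{equation}\label{K}
d(v)=\frac12\|x_0+B^*v-x^\dag\|^2,\qquad K(t)=\inf_{v\in Y}\Big\{d(v)+\frac{\|v\|^2}{2t}\Big\}.
\end{equation}
Then $d(\la_n)=\frac12\|e_n\|^2$ and $r_n=\nabla d(\la_n)-\ep$. The function $K$ is nonincreasing, and $K(t)\to0$ as $t\to\infty$ because $x^\dag-x_0\in\overline{\operatorname{Ran}(B^*)}$. Explicitly, $K(t)=\frac12\l(I+tB^*B)^{-1}e_0,e_0\r$. Since $B^*B\ge\underline\eta A^*A$ with $\underline\eta=\min_i\eta_i$, the source condition \eqref{SC} with $0<\nu\le1/2$ implies
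\begin{equation}\label{Knu}
K(t)\le\frac12\l(I+t\underline\eta A^*A)^{-1}e_0,e_0\r\le\frac12(\underline\eta t)^{-2\nu}\|w\|^2 .
\end{equation}

For a fixed $v\in Y$ we introduce
\[
W_n=\frac12\|u_n-v\|^2+t_nd(\la_{n-1}),\quad U_n=\max_{k\le n}\|u_k-v\|,\quad
\Delta_n=\Big\l\frac{r_n}p-h_n,u_n-v\Big\r .
\]
Note that $\EE_n\Delta_n=0$.

\begin{lemma}\label{lem2}
Along every sample path,
\begin{equation}\label{W}
W_{n+1}\le W_n+\frac1p\big(d(v)+\d\|u_n-v\|\big)+\frac12\|h_n\|^2+\Delta_n .
\end{equation}
With absolute constants $C$, and for any deterministic numbers $\gamma_k$,
\begin{gather}
\EE\max_{j\le n}\Big|\sum_{k<j}\gamma_k\Delta_k\Big|\le C(\EE U_n^2)^{1/2}\Big(\sum_{k<n}\gamma_k^2\,\EE\rho_k\Big)^{1/2},\label{Davis}\\
\EE U_n^2+\EE W_n\le C\big(\|v\|^2+t_nd(v)+t_n^2\d^2+Q_n\big).\label{Wmax}
\end{gather}
\end{lemma}

\begin{proof}
From $u_{n+1}=u_n-h_n$ we have
\[
\frac12\|u_{n+1}-v\|^2=\frac12\|u_n-v\|^2-\frac1p\l r_n,u_n-v\r+\frac12\|h_n\|^2+\Delta_n .
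\]
Since $u_n=\la_n+n(\la_n-\la_{n-1})$ and $d$ is convex,
\begin{align*}
\l r_n,u_n-v\r&\ge\l\nabla d(\la_n),\la_n-v\r+n\l\nabla d(\la_n),\la_n-\la_{n-1}\r-\d\|u_n-v\|\\
&\ge(n+1)d(\la_n)-nd(\la_{n-1})-d(v)-\d\|u_n-v\| .
\end{align*}
This proves \eqref{W}.

Davis' inequality \cite{D1970} states that $\EE\max_{j\le n}|\sum_{k<j}\xi_k|\le C\,\EE(\sum_{k<n}\xi_k^2)^{1/2}$ for real martingale differences $\xi_k$. We apply it to $\gamma_k\Delta_k$, using $|\Delta_k|\le U_n\|h_k-r_k/p\|$ and $\EE\|h_k-r_k/p\|^2\le\EE\rho_k$. The Cauchy--Schwarz inequality then gives \eqref{Davis}.

Summing \eqref{W} and using \eqref{Davis} with $\gamma_k=1$, we obtain
\[
\EE\max_{k\le n}W_k\le\frac12\|v\|^2+t_nd(v)+\frac12Q_n+\big(\d t_n+CQ_n^{1/2}\big)(\EE U_n^2)^{1/2}.
\]
As $U_n^2\le2\max_{k\le n}W_k$, Young's inequality yields \eqref{Wmax}.
\end{proof}

\begin{theorem}\label{thm:apriori}
Let $\kappa_p<3$ and let $s$ be admissible. For every $n\ge0$, with $t=(n+1)/p$,
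\begin{equation}\label{apriori}
\EE\|x_n^\d-x^\dag\|^2\le C\big(K(t)+p^st^{s-1}\|x_0-x^\dag\|^2+t\d^2\big).
\end{equation}
Consequently, as $\d\to0$:
\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(i)}] if $n_\d\to\infty$ and $n_\d\d^2\to0$, then $\EE\|x_{n_\d}^\d-x^\dag\|^2\to0$;
\item[\emph{(ii)}] if \eqref{SC} holds with $0<\nu\le(1-s)/2$ and $(n_\d+1)/p\sim\d^{-2/(2\nu+1)}$, then $\EE\|x_{n_\d}^\d-x^\dag\|^2=O(\d^{4\nu/(2\nu+1)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\Gamma_{n+1}=p^st^s\|e_0\|^2+t\d^2$. If $t\ge1$, we use $t\|e_n\|^2\le2W_{n+1}$, insert \eqref{Qbound} into \eqref{Wmax}, divide by $t$ and take the infimum over $v$. If $t<1$, we use $\EE\|e_n\|^2\le\max_{k\le n}\EE\|f_k\|^2\le C\Gamma_{n+1}$. Both cases give \eqref{apriori}. Statement (i) follows from $K(t)\to0$ and $s<1$. Statement (ii) follows from \eqref{Knu} and $s-1\le-2\nu$.
\end{proof}

For $\kappa<1$, $s=0$ and $\nu=1/2$, estimate \eqref{apriori} is \eqref{JLbound} up to constants. The rate $O(\d)$ now holds for all $\kappa<p/(p-1)$. This includes the Kaczmarz step sizes $\eta_i=\|A_i\|^{-2}$, for which the constant depends on $p$.

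\subsection{\bf A posteriori stopping}

The vector $-u_n/t_n$ is a sampled version of the average of $r_0,\dots,r_{n-1}$. We compare its norm with the noise level. A deterministic minimal number of steps guards against stopping on an unrepresentative sample.

\begin{srule}\label{rule}
Let $s$ be admissible and $\d>0$. Choose $\tau>1$ and $a>0$, and put
\[
n_0=\max\big\{p,\ \lceil(ap/\d)^{2/(2-s)}\rceil\big\},\qquad
N=\inf\{n\ge n_0:\ \|u_n\|\le\tau\d\,t_n\}.
\]
Stop Algorithm \ref{alg1} after $N$ steps and return $x_{N-1}^\d$.
\end{srule}

For $\kappa_p<1$ one takes $s=0$, and $n_0$ is then of the size of the {\it a priori} index of \cite{JinLiu}. In general,
\begin{equation}\label{T0}
1\le T_0:=t_{n_0}\le1+p^{s/(2-s)}(a/\d)^{2/(2-s)},\qquad an_0^{s/2}\le\d T_0 .
\end{equation}

\begin{theorem}\label{thm:post}
Let $\kappa_p<3$, let $s$ be admissible, and let $N$ be given by Rule \ref{rule}. Then $N<\infty$ almost surely, and
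\begin{equation}\label{oracle}
\EE\|x_{N-1}^\d-x^\dag\|^2+\frac{\d^2}p\,\EE N\le C\inf_{t\ge T_0}\{K(t)+t\d^2\},
\end{equation}
where $C$ may depend in addition on $\tau$ and on an upper bound for $\|x_0-x^\dag\|/a$. Consequently, for fixed $s,\tau,a$ and $\d\to0$:
\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(i)}] $\EE\|x_{N-1}^\d-x^\dag\|^2\to0$;
\item[\emph{(ii)}] if \eqref{SC} holds with $0<\nu\le(1-s)/2$, then
\[
\EE\|x_{N-1}^\d-x^\dag\|^2=O(\d^{4\nu/(2\nu+1)}),\qquad \EE N=O(\d^{-2/(2\nu+1)}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t\ge T_0$ and $v\in Y$, and let $\Theta=d(v)+\|v\|^2/(2t)+t\d^2$. Each of $d(v)$, $\d\|v\|$ and $T_0\d^2$ is at most $\Theta$. Put $\chi=(\tau-1)/2$, and let $\Lambda\ge\max\{2,n_1,1/\chi\}$ be a constant to be fixed in Step 2. The constants $C$ below do not depend on $\Lambda$. With $m=\lceil\Lambda p\Theta/\d^2\rceil$ and $T=t_m$ we have
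\begin{equation}\label{T}
T\ge\Lambda T_0\ge\Lambda,\qquad d(v)\le\frac{\d^2T}\Lambda,\qquad \|v\|\le\frac{\d T}\Lambda,\qquad \d^2T\le(\Lambda+1)\Theta .
\end{equation}
In particular $m\ge\max\{2,n_0,n_1\}$. For \eqref{oracle} it suffices to prove $\EE t_N\le CT$ and $\EE d(\la_{N-1})\le C\d^2T$.

For $n\ge n_0$, \eqref{T0} gives $n^s\le(n/n_0)n_0^s\le\d^2T_0t_n/a^2$. Hence
\begin{equation}\label{Gam}
\Gamma_n\le C\d^2T_0t_n,\qquad n\ge n_0 .
\end{equation}
Lemmas \ref{lem1} and \ref{lem2} now show that
\begin{equation}\label{atm}
\EE U_m^2+\EE W_m+\EE V_m\le C\d^2T^2 .
\end{equation}

{\it Step 1: the event $\{N\le m\}$.} Let $\gamma_k=1/\max\{t_{k+1},T_0\}$. Splitting into dyadic blocks and using \eqref{Qbound} and \eqref{Gam}, we get
\begin{equation}\label{dyadic}
\sum_{k\ge0}\gamma_k^2\,\EE\rho_k\le\frac{Q_{n_0}}{T_0^2}+\sum_{j\ge0}\frac{Q_{2^{j+1}n_0}}{(2^jT_0)^2}\le C\d^2 .
\end{equation}
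Suppose that $N\le m$. The stopping criterion implies $\frac12\|u_N-v\|^2\ge\frac12\|v\|^2-\tau\d t_N\|v\|$. We sum \eqref{W} over $n<N$. The term $W_0=\frac12\|v\|^2$ cancels, and division by $t_N$ leaves
\[
d(\la_{N-1})\le d(v)+\tau\d\|v\|+\d U_m+\frac1{2t_N}\sum_{k<N}\|h_k\|^2+\frac1{t_N}\sum_{k<N}\Delta_k .
\]
The numbers $1/\gamma_k$ are nondecreasing and $1/\gamma_{N-1}=t_N\le T$. Thus $1/t_N\le T\gamma_k^2$ for $k<N$, and summation by parts gives
\[
\frac1{t_N}\Big|\sum_{k<N}\Delta_k\Big|\le2\max_{j\le m}\Big|\sum_{k<j}\gamma_k\Delta_k\Big| .
\]
From \eqref{Davis}, \eqref{T}, \eqref{atm} and \eqref{dyadic} we conclude that
\begin{equation}\label{early}
\EE\big[d(\la_{N-1})\mathbf 1_{\{N\le m\}}\big]\le C\d^2T .
\end{equation}

{\it Step 2: the number of steps.} For an integer $j>m$ consider the bounded stopping time $\sigma=\min\{\max\{N,m\},j\}$ and the finite quantities
\[
\ell=\EE[t_\sigma-T],\qquad I=\EE\sum_{n=m}^{\sigma-1}\frac{\rho_n}{t_n}=\EE\sum_{n=m}^{\sigma-1}\frac{\|h_n\|^2}{t_n}.
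\]
Since $\{n<\sigma\}\in\F_n$, conditional drift inequalities may be summed over $m\le n<\sigma$. Dividing \eqref{Vdrift} by $t_{n+1}\le 2t_n$ gives
\[
\EE_n\frac{V_{n+1}}{t_{n+1}}+\frac{c\rho_n}{2t_n}\le\frac{V_n}{t_n}+\frac{C\d^2}{pT},\qquad n\ge m .
\]
By \eqref{atm} and $T\ge\Lambda$, therefore,
\begin{equation}\label{I}
I\le C\d^2(T+\ell/\Lambda).
\end{equation}

Let $\omega_n=\sqrt{2W_n}\ge\|u_n-v\|$. By \eqref{W},
\begin{equation}\label{Wdrift}
\EE_nW_{n+1}\le W_n+\frac{d(v)+\d\omega_n}p+\frac{\rho_n}2 .
\end{equation}
For $m\le n<\sigma$ the criterion fails, so $\omega_n\ge\tau\d t_n-\|v\|\ge\d t_n$. The concavity of the square root gives $\omega_{n+1}\le\omega_n+(W_{n+1}-W_n)/\omega_n$. Hence, for these $n$,
\[
\EE_n\omega_{n+1}\le\omega_n+\Big(1+\frac1\Lambda\Big)\frac\d p+\frac{\rho_n}{2\d t_n},
\]
and summation yields
\begin{equation}\label{up}
\EE\omega_\sigma\le C\d T+\Big(1+\frac1\Lambda\Big)\d\ell+\frac I{2\d}.
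\end{equation}

On the other hand, if $\sigma>m$, the criterion fails at $n=\sigma-1$. Using $\|h_n\|\le\chi\d t_n+\|h_n\|^2/(4\chi\d t_n)$ and $T-1/p\ge T/2\ge T/\Lambda$, we get
\[
\omega_\sigma\ge\|u_n\|-\|v\|-\|h_n\|\ge(1+\chi)\d(t_\sigma-T)-\frac{\|h_n\|^2}{4\chi\d t_n}.
\]
If $\sigma=m$, then trivially $\omega_\sigma\ge0=t_\sigma-T$. Thus $\EE\omega_\sigma\ge(1+\chi)\d\ell-I/(4\chi\d)$. Comparing this with \eqref{up} and using \eqref{I}, we obtain
\[
\chi\ell\le CT+C\ell/\Lambda .
\]
We now fix $\Lambda$ so large that $C/\Lambda\le\chi/2$. Then $\ell\le CT$ and $I\le C\d^2T$, uniformly in $j$. Letting $j\to\infty$ shows that $\EE t_N\le CT$. In particular $N$ is almost surely finite.

{\it Step 3: the event $\{N>m\}$.} For $n\ge m$ we have $\d\omega_n\le W_n/t_n+\d^2t_n/2$ and $d(v)\le\d^2t_n/2$. Since $1+1/(pt_n)=t_{n+1}/t_n$, \eqref{Wdrift} implies
\[
\EE_n\frac{W_{n+1}}{t_{n+1}}\le\frac{W_n}{t_n}+\frac{\d^2}p+\frac{\rho_n}{2t_n}.
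\]
Consequently
\[
\EE d(\la_{\sigma-1})\le\EE\frac{W_\sigma}{t_\sigma}\le\frac{\EE W_m}T+\d^2\ell+\frac I2\le C\d^2T .
\]
By Fatou's lemma, $\EE[d(\la_{N-1})\mathbf 1_{\{N>m\}}]\le C\d^2T$. Together with \eqref{early} this proves \eqref{oracle}.

For (i) take $t=\max\{T_0,1/\d\}$ and note that $T_0\d^2\to0$ by \eqref{T0}. For (ii), the inequality $2\nu+1\le2-s$ gives $T_0=O(\d^{-2/(2\nu+1)})$. We take $t=\max\{T_0,\d^{-2/(2\nu+1)}\}$ and apply \eqref{Knu}.
\end{proof}

\subsection{\bf Sharpness}

We shall need two facts on the scalar recursion
\begin{equation}\label{scalar}
g_{k+1}=g_k-\theta\phi_k,\qquad \phi_k=\frac1{k+1}\sum_{l=0}^kg_l,
\end{equation}
where $n\ge1$ and $0\le n\theta\le1/2$. If $g_0=1$, induction shows that $g_k,\phi_k\in[1/2,1]$ for $k\le n$. Hence $1-g_k\ge k\theta/2$, and
\begin{equation}\label{fact1}
\frac12\le\phi_n\le1-\frac{n\theta}4 .
\end{equation}
If instead $g_0=0$, $g_1=1$ and \eqref{scalar} holds for $k\ge1$, induction shows that $g_k\in[1/2,1]$ for $1\le k\le n$. Hence
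\begin{equation}\label{fact2}
\phi_n\ge\frac14 .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $p\ge2$ and $\kappa>0$. There is a system of compact operators with $\max_i\eta_i\|A_i\|^2=\kappa$, satisfying \eqref{SC} for every $\nu>0$, such that for all $n\ge0$ and $\d\ge0$
\begin{equation}\label{lower}
\sup_{\|\ep\|\le\d}\EE\|x_n^\d-x^\dag\|^2\ge c\Big((n+1)^{\frac{\kappa_p-3}2}+\frac1{(n+1)\log^2(n+2)}+n\d^2\Big),
\end{equation}
with $c=c(p,\kappa)>0$. If $\kappa_p\ge3$, no deterministic index $n_\d$ makes the left side tend to zero. If $\kappa_p<3$ and $\nu>\nu_*$, none makes it $O(\d^{4\nu/(2\nu+1)})$.
\end{theorem}

\begin{proof}
In this proof constants depend on $p$ and $\kappa$. Take $\eta_i=1$, $X=\RR\times\RR\times\ell^2$ and $Y_i=\RR\times\ell^2$. Let $S=\operatorname{diag}(2^{-j})_{j\ge0}$, and let $z\in\ell^2$ be the unit vector with $z_j$ proportional to $1/(j+1)$. With $\varsigma_1=1$, $\varsigma_2=-1$ and $\varsigma_i=0$ for $i>2$, define
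\[
A_i(\alpha,\beta,\zeta)=\Big(\sqrt\kappa\,\alpha\mathbf 1_{\{i=1\}},\ \sqrt{\kappa/2}\,(\beta z+\varsigma_iS\zeta)\Big).
\]
Then $\max_i\|A_i\|^2=\kappa$ and $H=A^*A/p=\operatorname{diag}(\kappa/p,\ \kappa/2,\ \kappa S^2/p)$. Let $y=0$ and $x_0=(1,1,0)$. Then $x^\dag=0$, and $x_0$ is a sum of eigenvectors of $H$ with positive eigenvalues. So \eqref{SC} holds for all $\nu>0$. We may assume $n\ge1$, and we bound the error from below by each of the three terms. Steps 1 and 2 use exact data.

{\it Step 1: the first term.} Here $e_n,f_n$ denote first coordinates only. They satisfy $f_{n+1}=f_n-\kappa\mathbf 1_{\{i_n=1\}}e_n$. The random coefficient has mean $\theta:=\kappa/p$, second moment $\kappa\theta$ and variance $\kappa_p\theta$. Put
\[
F_n=\EE f_n^2,\quad J_n=\EE[f_ne_{n-1}],\quad D_n=\EE e_n^2,\quad \mathcal N_n=F_n+n\theta D_{n-1}.
\]
We have $D_n>0$ for all $n$, because with positive probability the index $1$ has not been drawn. Clearly $J_n=O(n^{-1/2}\mathcal N_n)$. From $(n+1)e_n=ne_{n-1}+f_n$ we find, up to errors $O(n^{-3/2}\mathcal N_n)$,
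\begin{align}
F_{n+1}&=F_n-2\theta J_n-2\theta F_n/n+\kappa\theta D_{n-1},\nonumber\\
J_{n+1}&=J_n+F_n/n-\theta D_{n-1},\label{J}\\
(n+1)D_n&=(n-1)D_{n-1}+2J_n+F_n/n .\nonumber
\end{align}
Let $\gamma=(\kappa_p-1)/2$ and $\mathcal E_n=\mathcal N_n+(\gamma+\theta)J_n=(1+O(n^{-1/2}))\mathcal N_n$. Since $\kappa=\kappa_p+\theta$, the three relations combine to
\[
\mathcal E_{n+1}=\big(1+\gamma/n+O(n^{-3/2})\big)\mathcal E_n .
\]
Hence $\mathcal N_n\asymp n^\gamma$. Summing over $n/2\le k<n$, we obtain $\sum(F_k/k+\theta D_{k-1})\asymp n^\gamma$, while \eqref{J} gives $\sum(F_k/k-\theta D_{k-1})=O(n^{\gamma-1/2})$. So, for large $n$,
\begin{equation}\label{avg}
\sum_{n/2\le k<n}D_{k-1}\ge cn^\gamma .
\end{equation}

To pass from this average to a single index, let $Z_n\ge0$ be the determinant of the second moment matrix of $((n+1)e_n,f_n)$. One step of the iteration consists of three operations. The first is the shear $f_n\mapsto f_n-\theta e_n$. The second adds to the second component an uncorrelated term of variance $\kappa_p\theta D_n$. The third is the shear $(n+2)e_{n+1}=(n+1)e_n+f_{n+1}$. Shears preserve the determinant, so
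\[
Z_{n+1}=Z_n+\kappa_p\theta(n+1)^2D_n^2 .
\]
By \eqref{avg} and the Cauchy--Schwarz inequality, $Z_n\ge cn^{2\gamma+1}$ for large $n$. But $Z_n\le(n+1)^2D_nF_n\le Cn^{\gamma+2}D_n$. Thus $D_n\ge cn^{\gamma-1}$ for large $n$, and by positivity for all $n\ge1$. As $\gamma-1=(\kappa_p-3)/2$, this is the first term.

{\it Step 2: the second term.} Let $\psi_j\in X$ be the $j$th unit vector of the factor $\ell^2$. It is an eigenvector of $H$ with eigenvalue $\theta_j=\kappa4^{-j}/p$. Take the least $j\ge0$ with $n\theta_j\le1/2$. Then $n\theta_j\ge c$ and $j\le C\log(n+2)$. We have
\[
\l f_0,\psi_j\r=0,\qquad \l f_1,\psi_j\r=-\frac\kappa2\,\varsigma_{i_0}2^{-j}z_j,
\]
and the conditional means $\EE_1\l f_k,\psi_j\r$ obey \eqref{scalar} with $\theta=\theta_j$ for $k\ge1$. By \eqref{fact2} and Jensen's inequality,
\[
\EE\|e_n\|^2\ge\frac1{16}\EE\l f_1,\psi_j\r^2\ge c\,4^{-j}z_j^2\ge\frac c{n\log^2(n+2)} .
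\]

{\it Step 3: the third term.} With the same $j$, take $\ep=\pm\d A\psi_j/\sqrt{p\theta_j}$, which has norm $\d$. By linearity the iterates are $x_n\pm\tilde x_n$, where $x_n$ belongs to exact data. Here $\EE\tilde x_n=(1-\phi_n)\d\psi_j/\sqrt{p\theta_j}$, with $\phi_n$ as in \eqref{fact1} for $\theta=\theta_j$. Hence
\[
\max_\pm\EE\|x_n\pm\tilde x_n\|^2\ge\|\EE\tilde x_n\|^2\ge\frac{n^2\theta_j\d^2}{16p}\ge cn\d^2 .
\]
This proves \eqref{lower}.

If $\kappa_p\ge3$, the first term of \eqref{lower} is at least $1$. Now let $\kappa_p<3$ and $\nu_*<\nu'<\nu$. A bound $O(\d^{4\nu/(2\nu+1)})$ forces $n_\d=O(\d^{-2/(2\nu+1)})$ through the third term. The first two terms together are then at least $c(n_\d+1)^{-2\nu'}\ge c\,\d^{4\nu'/(2\nu+1)}$, a contradiction.
\end{proof}

\begin{remark}\label{rem:DP}
The usual discrepancy principle, which stops at the first $n$ with $\|r_n\|\le\tau\d$ for some $\tau>1$, cannot replace Rule \ref{rule}. A similar loss is known for Nesterov's method \cite{K2021}. Take $p=1$, $\eta_1=1$, $X=Y=L^2(0,1)$, $(Ax)(\theta)=\sqrt\theta\,x(\theta)$, $x^\dag=0$ and $x_0=\mathbf 1_{[1/2,1]}$. Then \eqref{SC} holds for every $\nu$. For exact data $x_n=\phi_nx_0$, and \eqref{scalar} is the recurrence of the Laguerre polynomials, with $\phi_n(\theta)=L_n^{(1)}(\theta)/(n+1)$. Fej\'er's formula \cite[Theorem 8.22.1]{Sz1975} states that, uniformly on $[1/2,1]$,
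\[
L_n^{(1)}(\theta)=\pi^{-1/2}e^{\theta/2}\theta^{-3/4}n^{1/4}\cos\big(2\sqrt{n\theta}-3\pi/4\big)+O(n^{-1/4}).
\]
Therefore $\|Ax_n\|\asymp(n+1)^{-3/4}$. Let $m=\lceil C_1\d^{-4/3}\rceil$, and let $\ep$ have norm $\d$ and support in $[1/(4m),1/(2m)]$. For small $\d$ and $n\le m$ we have $\|r_n\|^2=\|Ax_n\|^2+\|\phi_n\ep\|^2$, and $\|\phi_n\ep\|\le\d$ by \eqref{fact1}. If $C_1$ is large, the discrepancy principle thus stops at an index $n\in[cm,m]$. By \eqref{fact1} the squared error there is at least $n^2\d^2/(64m)\ge c\,\d^{2/3}$. Rule \ref{rule} with $s=0$ gives $O(\d)$.
\end{remark}

\section{\bf Extension}\label{sect3}

Now let $X$ be a Banach space, while the $Y_i$ remain Hilbert spaces. Let $\R:X\to(-\infty,\infty]$ be proper, lower semi-continuous and $\mu$-strongly convex, that is,
\[
\R(\theta\bar x+(1-\theta)x)+\mu\theta(1-\theta)\|\bar x-x\|^2\le\theta\R(\bar x)+(1-\theta)\R(x)
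\]
for all $\bar x,x\in X$ and $0\le\theta\le1$. Assume that \eqref{sys} has a solution in $\operatorname{dom}(\R)$, and let $x^\dag$ be the solution that minimizes $\R$. The conjugate $\R^*$ is finite and differentiable, and $\nabla\R^*$ maps $X^*$ into $X$ with Lipschitz constant $1/(2\mu)$; see \cite[Corollary 3.5.11]{Z2002}. The second method of \cite{JinLiu} reads as follows.

\begin{algorithm}\label{alg2}
Set $\xi_{-1}^\d=\xi_0^\d=0\in X^*$. For $n\ge0$ compute $x_n^\d=\nabla\R^*(\xi_n^\d)$, draw $i_n$ as in Algorithm \ref{alg1}, and set
\[
\xi_{n+1}^\d=\xi_n^\d-\frac{\eta_{i_n}}{n+2}A_{i_n}^*(A_{i_n}x_n^\d-y_{i_n}^\d)+\frac n{n+2}(\xi_n^\d-\xi_{n-1}^\d).
\]
\end{algorithm}

Define $B,b,r_n,h_n,u_n,\la_n$ as before, so that $\xi_n^\d=B^*\la_n$. In the definitions of $K$ and $W_n$ we replace $d$ by
\[
d(v)=\R^*(B^*v)-\l v,b\r+\R(x^\dag).
\]
This is the Bregman distance between $x^\dag$ and $\nabla\R^*(B^*v)$, so $d(v)\ge\mu\|\nabla\R^*(B^*v)-x^\dag\|^2$. Its gradient $\nabla d(v)=B\nabla\R^*(B^*v)-b$ has Lipschitz constant $\|B\|^2/(2\mu)$, and again $r_n=\nabla d(\la_n)-\ep$.

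\begin{lemma}\label{lem3}
We have $K(t)=\sup_x\{\R(x^\dag)-\R(x)-\frac t2\|Bx-b\|^2\}$, and $K(t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $v_t$ attain the infimum in \eqref{K} and put $\hat x_t=\nabla\R^*(B^*v_t)$. Then $v_t=-t(B\hat x_t-b)$ and $B^*v_t\in\partial\R(\hat x_t)$. So $\hat x_t$ minimizes $\mathcal J_t(x)=\R(x)+\frac t2\|Bx-b\|^2$. The Fenchel--Young equality gives $K(t)=\R(x^\dag)-\mathcal J_t(\hat x_t)$, which is the first claim.

The function $K$ decreases to a limit $K_\infty\ge0$. For $t'\ge t$, strong convexity yields
\[
\mu\|\hat x_{t'}-\hat x_t\|^2\le\mathcal J_t(\hat x_{t'})-\mathcal J_t(\hat x_t)\le K(t)-K(t').
\]
Thus $\hat x_t$ converges to some $\hat x$. Since $\mathcal J_t(\hat x_t)\le\R(x^\dag)$ and $\R\ge-\R^*(0)$, we have $B\hat x=b$. Hence
\[
\R(x^\dag)\le\R(\hat x)\le\liminf_{t\to\infty}\mathcal J_t(\hat x_t)=\R(x^\dag)-K_\infty,
\]
and $K_\infty=0$.
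\end{proof}

\begin{theorem}\label{thm:Banach}
Consider Algorithm \ref{alg2} with $\|B\|^2\le2\mu L$ for some $0<L<1$. For every $n\ge0$, with $t=(n+1)/p$ and $C$ depending only on $L$,
\begin{equation}\label{Bbound}
\mu\,\EE\|x_n^\d-x^\dag\|^2\le C\big(K(t)+(1+t)\d^2\big).
\end{equation}
Consequently, as $\d\to0$:
\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(i)}] if $n_\d\to\infty$ and $n_\d\d^2\to0$, then $\EE\|x_{n_\d}^\d-x^\dag\|^2\to0$;
\item[\emph{(ii)}] if $\R(x^\dag)-\R(x)\le M\|Bx-b\|^\vartheta$ for all $x$, with some $M>0$ and $0<\vartheta\le1$, and if $(n_\d+1)/p\sim\d^{\vartheta-2}$, then $\EE\|x_{n_\d}^\d-x^\dag\|^2=O(\d^\vartheta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $v\in Y$ and put $g_k=\nabla d(\la_k)-\nabla d(v)$. The function $d$ is convex and nonnegative, and its gradient is $L$-Lipschitz. The standard inequalities for such functions \cite[Theorem 2.1.5]{N2004} give
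\[
\l\nabla d(\la_k),\la_k-v\r\ge d(\la_k)-d(v)+\frac{\|g_k\|^2}{2L},\qquad \|\nabla d(v)\|^2\le2Ld(v).
\]
The proof of \eqref{W} applies verbatim, and the first inequality adds the term $-\|g_k\|^2/(2Lp)$ to its right side. Since $r_k=g_k+(\nabla d(v)-\ep)$,
\[
\frac12\|r_k\|^2\le\frac{\|g_k\|^2}{2L}+\frac{\|\nabla d(v)-\ep\|^2}{2(1-L)}\le\frac{\|g_k\|^2}{2L}+\frac{2d(v)+\d^2}{1-L}.
\]
Therefore
\[
\EE_kW_{k+1}\le W_k+\frac Cp\big(d(v)+\d^2\big)+\frac\d p\sqrt{2W_k}.
\]
For $\overline W=\max_{k\le n+1}\EE W_k$ this yields
\[
\overline W\le\frac12\|v\|^2+Ct\big(d(v)+\d^2\big)+\d t\sqrt{2\overline W}.
\]
Hence $t\,\EE d(\la_n)\le\overline W\le\|v\|^2+2Ct(d(v)+\d^2)+2t^2\d^2$. Taking the infimum over $v$ proves \eqref{Bbound}.

Statement (i) follows from Lemma \ref{lem3}. In case (ii) the same lemma gives
\[
K(t)\le\sup_{r\ge0}\Big(Mr^\vartheta-\frac{tr^2}2\Big)=O\big(t^{-\vartheta/(2-\vartheta)}\big),
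\]
and the rate follows.
\end{proof}

\begin{remark}
Since $\|B\|^2\le\max_i\eta_i\,\|A\|^2$, the condition $\eta_i<2\mu/\|A\|^2$ of \cite{JinLiu} implies ours. Part (i) is thus the statement left unproved in \cite[Remark 3.1]{JinLiu}. The benchmark condition $\partial\R(x^\dag)\cap\operatorname{Ran}(A^*)\ne\emptyset$ used there implies the hypothesis of (ii) with $\vartheta=1$.
\end{remark}

\section{\bf Conclusion}\label{sect4}

For $p\ge2$ and deterministic stopping indices, the method \eqref{SHB} regularizes every system in Hilbert spaces exactly when $\kappa_p<3$. If also $\kappa_p\ne1$, it is order optimal for every system exactly when $\nu\le\nu_*$. Rule \ref{rule} attains these rates from quantities that the iteration computes anyway.

Three questions remain. We have not decided the borderline case $\kappa_p=1$, $\nu=1/2$. The lower bounds do not cover stopping indices that depend on the sample path. Finally, Lemma \ref{lem1} uses the Hilbert space structure, so for Algorithm \ref{alg2} we have neither the larger step sizes nor an {\it a posteriori} rule.

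\end{document}
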